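\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\S{{\mathcal S}}
\def\F{{\mathcal F}}
\def\M{{\mathcal M}}
\def\PP{{\mathcal P}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Sensitivity of Lipschitz Stackelberg mean-field games:\\ the exact exponential rate, and smoothed polynomial bounds\\ for steerable populations}
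\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies model errors in discrete-time Stackelberg mean-field games with horizon $T$, finite state spaces and finitely many follower actions. The leader guards against the worst $\epsilon$-Nash equilibrium of the followers. For bounded $C$-Lipschitz coefficients and $S$ follower states, Guo, Hu and Zhang proved a perturbation bound whose constant grows at least like $(1+C+S)^T$. They also showed that a relaxed solution is asymptotically optimal, without a rate. In the same setting we show that the best possible base of the exponential is
$\frac12\big(1+C+\sqrt{(C-1)^2+4C\lfloor S/2\rfloor}\big)$.
We also give a relaxation whose regret is linear in the model error for almost every $\epsilon$.

We then remove the exponential by smoothing, for games that satisfy a dimension condition. The condition holds if transitions depend on the population only through its state distribution, followers have at least four actions, and the leader has finitely many. It also holds for every Lipschitz game once each follower action is listed three times. Suppose that the transitions receive a small random perturbation, which includes a random tremble, and that $\epsilon$ is drawn from a short interval. Then, at any fixed confidence level, the value error and the leader's regret in the resulting game are $O(T^{13/4}\delta_p+T^2\delta_r)$. This holds simultaneously for all transition errors $\delta_p$ and reward errors $\delta_r$. At $\epsilon=0$, smoothing does not in general give a polynomial bound.
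\end{abstract}

\section{Introduction}\label{sec:intro}
In a Stackelberg mean-field game, a leader commits to an action and a continuum of followers then play a dynamic game among themselves. The followers may have many equilibria and may optimize only up to a tolerance $\epsilon$. A leader who cannot select their response evaluates each action at the $\epsilon$-Nash equilibrium that is worst for her. In practice she does so in an estimated model, and she needs to know how accurate the estimate must be.

Guo, Hu and Zhang \cite{GHZ} formulated this problem in discrete time and proved the following sensitivity theorem \cite[Theorem 4.9]{GHZ}. Suppose that the coefficients are $C$-Lipschitz in the population distribution and that each state space has at most $\bar S$ elements. Suppose also that transitions and rewards are known up to errors $\delta_p$ and $\delta_r$. Put
\begin{equation}\label{eq:old}
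\Delta_0=(C+\bar S)(1+C+\bar S)^{T+1}\delta_p+(T+1)\delta_r .
\end{equation}
Then, up to an error $\Delta_0$, the leader's true objective at tolerance $\epsilon$ lies between her estimated objectives at tolerances $\epsilon\pm2\Delta_0$. Moreover, the action computed with the enlarged tolerance becomes optimal as the errors vanish.

This theorem gives no rate for the leader's loss, and it is informative only when $\delta_p$ is exponentially small in the horizon. The exponential has a real cause. When transitions depend on the population, the flow generated by a fixed policy is an orbit of a nonlinear map. That map can be chaotic, and it can remain chaotic after any small change of the model. One might therefore expect the leader's value to be exponentially sensitive throughout a neighborhood of such a game. We show that this expectation is usually wrong when the followers have a positive tolerance and enough actions.

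\paragraph{Our work.}
We relax both conditions that define an equilibrium. The followers may be slightly more suboptimal, and their flow may violate the forward equation by $\delta_p$ at each step. The resulting rule does not use the Lipschitz constant, and it is asymptotically optimal under continuity alone (Proposition \ref{prop:relax}). We prove two quantitative results about it.

First, in the setting of \cite{GHZ} we determine the worst-case exponential rate. With $S$ follower states, the base $1+C+\bar S$ in \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1+C+\sqrt{(C-1)^2+4nC}}{2},\qquad n=\lfloor S/2\rfloor .
\end{equation}
This number is at most $C+n$ and at most $\max\{1,C\}+\sqrt{nC}$. Outside a set of tolerances of arbitrarily small measure, the regret is linear in the errors, with an explicit constant (Theorem \ref{thm:worst}). No rule achieves a smaller base (Proposition \ref{prop:lower}).

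Second, our main result (Theorem \ref{thm:main}) replaces the exponential by a polynomial. It applies to Lipschitz games that satisfy a dimension condition (Assumption \ref{ass:dim}), after a small random perturbation of their transitions, and for a random tolerance. For the two classes named in the abstract, the bound is $O(T^{13/4}\delta_p+T^2\delta_r)$, with a constant polynomial in all other parameters (Corollary \ref{cor:classes}). The estimated model may be chosen adversarially after the noise is drawn. The conclusion can fail at $\epsilon=0$, or if the followers have a single action. It can also fail if the leader only enlarges the tolerance, as in \cite{GHZ} (Proposition \ref{prop:zero} and Example \ref{ex:tol}).

The proof in \cite{GHZ} runs the same policy in two models. We instead keep nearly the same \emph{flow} and change the policy, so that each error is corrected before it is amplified. A correction may be unavailable when the policy is extreme, but it becomes available if the followers tremble slightly less. This gives a comparison that is monotone in the pair formed by the tremble and the tolerance, and a bounded monotone function cannot be steep at many points.

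\paragraph{Other related works.}
For a single follower, Bai et al.\ \cite{Bai} bound the loss of a learned action by the variation of the leader's value between two tolerances. Proposition \ref{prop:relax} adapts their argument with nested response sets. Gan et al.\ \cite{Gan} prove that this value is Lipschitz for small tolerances in bimatrix games with a positive inducibility gap. Approximation of pessimistic Stackelberg problems goes back at least to Loridan and Morgan \cite{LM}, and Royset \cite{Royset} studies stability in the optimistic case. Li, Zhang and Zhu \cite{LZZ} consider a pessimistic leader with several followers in continuous time, in the limit $\epsilon\to0$. Robustness and model uncertainty in mean-field games without a leader are treated in \cite{AS,LNP}. The description of equilibria by constraints on occupation measures comes from \cite{MFOMO}.

Yardim, Goldman and He \cite{YGH} prove upper and lower bounds, exponential in the horizon, for the finite-player approximation of a mean-field equilibrium. Our worst-case lower bound uses their mechanism of an unstable fixed point, with a kernel designed to attain \eqref{eq:Lambda}.

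The main theorem draws on ideas from outside mean-field games. Ott, Grebogi and Yorke \cite{OGY} observed that small controls can stabilize chaotic orbits. Colonius and Kliemann \cite{CK} showed, under an inner pair condition, that chain control sets are closures of control sets for all but countably many sizes of the control range. Our comparison of trembling levels is a quantitative relative of their comparison of control ranges. Trembles are due to Selten \cite{Selten}, and smoothed analysis to Spielman and Teng \cite{ST}.

\paragraph{Organization of the paper.}
Section \ref{sec:frame} fixes the model, and Section \ref{sec:opt} introduces the relaxation. Section \ref{sec:sens} states the sensitivity results, first in the worst case and then for steerable and smoothed games. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:disc} treats an optimistic leader and lists what remains open.

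\section{Mathematical Framework}\label{sec:frame}
We write $\PP(X)$ for the set of distributions on a finite set $X$. For vectors, put $\|x\|=\frac12\sum_i|x_i|$ and $\osc(v)=\max_iv_i-\min_iv_i$. If the coordinates of $x\in\R^d$ sum to zero, then
\begin{equation}\label{eq:norms}
\|x\|_\infty\le\|x\|\le\lfloor d/2\rfloor\|x\|_\infty,\qquad |\langle v,x\rangle|\le\osc(v)\|x\|.
\end{equation}
Indeed, the positive and negative parts of $x$ both have mass $\|x\|$, and one of them is supported on at most $\lfloor d/2\rfloor$ coordinates.

\subsection{Game setup}
The model is that of \cite{GHZ}. Time runs over $t=0,\dots,T$, where $T\ge1$, and $H=T+1$. The leader chooses one action $b$ from an arbitrary nonempty set $\B$. All rewards are normalized to take values in $[0,1]$.

\paragraph{The followers.}
The state space $\S$ and the action space $\A$ are finite, with $S=|\S|\ge2$ and $A=|\A|$. The initial law is $\mu_0$. When the population has state-action distribution $L\in\PP(\S\times\A)$, a follower receives $r^b_t(s,a,L)$ and moves according to $P^b_t(\cdot|s,a,L)$. We denote the state marginal of $L$ by $L^\circ$.

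A \emph{flow} is any sequence $\bm L=(L_0,\dots,L_T)$ in $\PP(\S\times\A)$. Let $U(b,\bm L)$ be the optimal expected total reward of one follower when the flow is frozen at $\bm L$. Define
\[
\Phi^b_t(L)=\sum_{s,a}L(s,a)P^b_t(\cdot|s,a,L),\qquad
E(b,\bm L)=U(b,\bm L)-\sum_{t=0}^T\sum_{s,a}L_t(s,a)r^b_t(s,a,L_t).
\]

\paragraph{The leader.}
Her state lies in a finite set $\S^\ell$ and has initial law $\mu^\ell_0$ and kernel $P^\ell_t(\cdot|s^\ell,b,L_t)$. Her reward at time $t$ is $r^\ell_t(s^\ell,b,L_t)$, and $R(b,\bm L)\in[0,H]$ is her expected total reward. We put $\bar S=\max\{S,|\S^\ell|\}$ and write $\M$ for the whole game.

\subsection{Game value}
Given $b$, a flow is \emph{$\rho$-consistent} if
\[
\|L_0^\circ-\mu_0\|_\infty\le\rho,\qquad \|L_{t+1}^\circ-\Phi^b_t(L_t)\|_\infty\le\rho\quad(0\le t<T).
\]
It is \emph{consistent} if this holds with $\rho=0$. Let $\F_{\epsilon,\rho}(b)$ be the set of $\rho$-consistent flows with $E(b,\bm L)\le\epsilon$. The set $\F_{\epsilon,0}(b)$ consists exactly of the flows of $\epsilon$-Nash equilibria; see the proof of \cite[Proposition 3.1]{GHZ}. Define
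\[
J_{\epsilon,\rho}(b)=\inf_{\bm L\in\F_{\epsilon,\rho}(b)}R(b,\bm L),\qquad V_{\epsilon,\rho}=\sup_{b\in\B}J_{\epsilon,\rho}(b).
\]
An infimum over the empty set is taken to be $H$. Both quantities then lie in $[0,H]$ for every real $\epsilon$, and they are nonincreasing in $\epsilon$ and $\rho$. The leader's objective is $J_\epsilon=J_{\epsilon,0}$, and her value is $V_\epsilon=V_{\epsilon,0}$. The \emph{regret} of an action $b$ is $V_\epsilon-J_\epsilon(b)$.

\subsection{Perturbations}
We keep the norms used in \cite{GHZ}.

\begin{Definition}
A game $\hat\M$ on the same spaces is a $(\delta_p,\delta_r)$-perturbation of $\M$ if, at all arguments and for both the leader and the followers, the initial laws and kernels of the two games differ entrywise by at most $\delta_p$, and the rewards differ by at most $\delta_r$.
\end{Definition}

\begin{Assumption}[Lipschitz coefficients]\label{ass:lip}
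There is $C>0$ such that all rewards and all transition probabilities of $\M$ are $C$-Lipschitz in $L$ for the norm $\|\cdot\|_\infty$.
\end{Assumption}

Quantities computed in $\hat\M$ carry a hat. No regularity is ever required of $\hat\M$. Throughout,
\[
\eta=\bar SH^2\delta_p+2H\delta_r,\qquad c_0=1+C\bar S .
\]

\section{The Relaxed Game as a Constrained Optimization Problem}\label{sec:opt}
Suppose that the leader knows $\hat\M$ and the error bounds $(\delta_p,\delta_r)\ne(0,0)$. We let her evaluate $b$ by $\hat J_{\epsilon+\eta,\delta_p}(b)$, which is the value of the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{minimize}_{\bm L}\quad&\hat R(b,\bm L)\\
\text{subject to}\quad&\|L_0^\circ-\hat\mu_0\|_\infty\le\delta_p,\qquad
\|L_{t+1}^\circ-\hat\Phi^b_t(L_t)\|_\infty\le\delta_p\quad(0\le t<T),\\
&\hat E(b,\bm L)\le\epsilon+\eta .
\end{aligned}
\end{equation}
In \cite{GHZ}, the consistency constraints remain equalities and the tolerance is enlarged by an exponential multiple of $\delta_p$. In \eqref{eq:problem}, the enlargement is polynomial and does not involve $C$.

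\begin{Definition}
A \emph{relaxed action} is any $\hat b\in\B$ with $\hat J_{\epsilon+\eta,\delta_p}(\hat b)\ge\hat V_{\epsilon+\eta,\delta_p}-\eta$.
\end{Definition}

Relaxed actions exist because $\eta>0$. The choice of $\eta$ comes from the following form of the simulation lemma \cite{KS}.

\begin{Lemma}\label{lem:sim}
Let $\M$ satisfy Assumption \ref{ass:lip}, and let $\hat\M$ be a $(\delta_p,\delta_r)$-perturbation of $\M$. For every $b$ and all flows $\bm L,\bm L'$,
\[
\max\big\{|E(b,\bm L)-\hat E(b,\bm L')|,\ |R(b,\bm L)-\hat R(b,\bm L')|\big\}\le\eta+c_0\sum_{t=0}^T(H-t)\|L_t-L'_t\|.
\]
If $\bm L=\bm L'$, the bound $\eta$ holds without Assumption \ref{ass:lip}.
\end{Lemma}

\begin{Proposition}\label{prop:relax}
For any game $\M$, any $(\delta_p,\delta_r)$-perturbation $\hat\M$ and any $\epsilon\ge0$, every relaxed action satisfies
\begin{equation}\label{eq:relax}
J_\epsilon(\hat b)\ \ge\ \hat V_{\epsilon+\eta,\delta_p}-2\eta\ \ge\ V_{\epsilon+2\eta,2\delta_p}-3\eta .
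\end{equation}
If the coefficients of $\M$ are continuous in $L$, the right-hand side tends to $V_\epsilon$ as $(\delta_p,\delta_r)\to0$.
\end{Proposition}

\section{Sensitivity of Stackelberg Mean-Field Games over Long Horizons}\label{sec:sens}

\subsection{Instability and robustness in the worst case}
We begin with a limit on what any rule can achieve. Recall $\Lambda$ and $n$ from \eqref{eq:Lambda}. We have $\Lambda>1$ and
\begin{equation}\label{eq:char}
\Lambda(\Lambda-1)=C(n+\Lambda-1).
\end{equation}

\begin{Proposition}\label{prop:lower}
Let $S\ge2$, $C>0$, $T\ge1$ and $0<\delta\le\Lambda^{-T}/(S^2(1+C)H)$. There are two games with $S$ follower states and $\B=\{-1,1\}$ that satisfy Assumption \ref{ass:lip} and have a common $(\delta,0)$-perturbation $\hat\M$, with the following properties. In both games,
\[
|J_\epsilon(b)-\hat J_{\epsilon'}(b)|\ge C\Lambda^T\delta/e\qquad\text{for all $b$ and all }\epsilon,\epsilon'\ge0 .
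\]
For every $\epsilon\ge0$, each action has regret at least $2C\Lambda^T\delta/e$ in one of the two games.
\end{Proposition}

The next theorem attains this exponential rate. Put
\[
\Gamma_T=c_0(n+\Lambda-1)\sum_{t=0}^T(H-t)\sum_{j=0}^t\Lambda^j\ \le\ \frac{c_0(n+\Lambda-1)\Lambda^3}{(\Lambda-1)^3}\,\Lambda^T,
\qquad \Delta=\eta+\Gamma_T\delta_p .
\]

\begin{Theorem}\label{thm:worst}
Let $\M$ satisfy Assumption \ref{ass:lip}, and let $\hat\M$ be a $(\delta_p,\delta_r)$-perturbation of $\M$. For all $b\in\B$ and $\epsilon\in\R$,
\begin{equation}\label{eq:sand}
\hat J_{\epsilon+\Delta}(b)-\Delta\le J_\epsilon(b)\le\hat J_{\epsilon-\Delta}(b)+\Delta .
\end{equation}
For $\epsilon\ge0$, every relaxed action has regret at most $V_\epsilon-V_{\epsilon+2\Delta}+3\Delta$.

Moreover, for each $\beta>0$ there is a set of tolerances of Lebesgue measure at most $\beta$, depending only on $\M$ and $\beta$, such that for all $\epsilon\ge0$ outside it,
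\begin{equation}\label{eq:ae}
\max\big\{|\hat V_\epsilon-V_\epsilon|,\ V_\epsilon-J_\epsilon(\hat b)\big\}\le(3+8H/\beta)\,\Delta .
\end{equation}
\end{Theorem}

In particular, the regret is $O(\delta_p+\delta_r)$ for almost every $\epsilon$. Some tolerances must be excluded from \eqref{eq:ae}, since \cite[Example 4.3]{GHZ} exhibits one at which the estimated objective does not converge. By Proposition \ref{prop:lower}, the base $\Lambda$ cannot be lowered in \eqref{eq:sand} or in \eqref{eq:ae}.

\subsection{Polynomial robustness of steerable games}
We now identify games in which the followers can correct a small error in one step. Fix a partition of $\A$ into \emph{groups}. Call $\M$ \emph{grouped} if the kernels $P^b_t$ depend on $L$ only through the masses $L(s,G)=\sum_{a\in G}L(s,a)$, where $s$ is a state and $G$ is a group. With a single group, this says that the followers' transitions depend on the population through $L^\circ$ alone. The rewards and the leader's kernel may still depend on all of $L$.

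\begin{Definition}\label{def:steer}
Let $\alpha,\kappa\in(0,1]$. A grouped game is \emph{$(\alpha,\kappa)$-steerable} if
\begin{itemize}
\item all entries of $\mu_0$ and of the kernels $P^b_t$ are at least $\alpha$;
\item for all $t<T$, $b$, $L$ and $v\in\R^{\S}$, there is a state $s$ such that every group $G$ satisfies
\begin{equation}\label{eq:steer}
\max_{a,a'\in G}\big\langle v,\,P^b_t(\cdot|s,a,L)-P^b_t(\cdot|s,a',L)\big\rangle\ge\kappa\osc(v).
\end{equation}
\end{itemize}
\end{Definition}

This is not a contraction condition: $\kappa$ may be tiny and $C$ may be large.

Let $\bar P^b_t(\cdot|s,a,L)$ be the average of $P^b_t(\cdot|s,a',L)$ over the actions $a'$ in the group of $a$. For $\tau\ge0$, the game $\M^\tau$ with \emph{tremble} $\tau$ is obtained by replacing $P^b_t$ with
\[
e^{-\tau}P^b_t+(1-e^{-\tau})\bar P^b_t .
\]
Its quantities carry the superscript $\tau$. Trembling preserves Assumption \ref{ass:lip} and the lower bound $\alpha$. Also, $\M^{\tau+h}$ is an $(h,0)$-perturbation of $\M^\tau$.

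The following lemma replaces the comparison of flows under a common policy. Its constants do not depend on $T$.

\begin{Lemma}\label{lem:shadow}
Let $\M$ be $(\alpha,\kappa)$-steerable and satisfy Assumption \ref{ass:lip}. Let $\tau\ge0$, $h>0$, $\tau+h\le1$ and
\[
0\le\rho\le\frac{\alpha\kappa h}{6AS(1+C)} .
\]
Fix $b$, and let $\bm L$ be $\rho$-consistent for $\M^{\tau+h}$. Then every $(\rho,\delta_r)$-perturbation $\tilde\M$ of $\M^\tau$ has a consistent flow $\tilde{\bm L}$ with $\|\tilde L_t-L_t\|\le2h$ for all $t$.
\end{Lemma}

\begin{Theorem}\label{thm:steer}
Let $\M$ be $(\alpha,\kappa)$-steerable and satisfy Assumption \ref{ass:lip}. Put $\gamma=4\bar S(1+C)H^2$. Suppose that $h>0$, $h\le\tau\le1-h$ and
\begin{equation}\label{eq:h}
h\ge\frac{12AS(1+C)}{\alpha\kappa}\,\delta_p+\frac{\delta_r}{H}.
\end{equation}
Then, for every $(\delta_p,\delta_r)$-perturbation $\hat\M$ of $\M^\tau$, every $b$ and every $\epsilon$,
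\begin{equation}\label{eq:poly}
J^{\tau-h}_{\epsilon+\gamma h}(b)-\gamma h\ \le\ \hat J_{\epsilon+\eta,\delta_p}(b)\ \le\ \hat J_\epsilon(b)\ \le\ J^{\tau+h}_{\epsilon-\gamma h}(b)+\gamma h .
\end{equation}
\end{Theorem}

\subsection{Robustness of smoothed games}
Random noise makes a game steerable if the followers have enough actions, relative to the number of parameters on which the effects of those actions depend.

\begin{Assumption}[Dimension condition]\label{ass:dim}
The game is grouped, and every group has at least $m\ge2$ actions. There are $N\ge1$ and $k\ge0$ with
\[
q:=S(m-2)+2-k>0
\]
such that the following holds for all $t<T$ and $\theta\in(0,1]$. The pairs $(b,L)$ can be split into at most $N\theta^{-k}$ classes, on each of which every difference $P^b_t(\cdot|s,a,L)-P^b_t(\cdot|s,a',L)$, with $a,a'$ in the same group, varies by at most $\theta$ in the norm $\|\cdot\|$.
\end{Assumption}

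\begin{Definition}[Smoothed game]\label{def:smooth}
Let $\sigma\in(0,1/2]$, and let $u$ be the uniform law on $\S$. Put $Q_t(\cdot|s,a)=\frac12u+\frac12D_{t,s,a}$, where the $D_{t,s,a}$ are independent and uniformly distributed on the simplex $\PP(\S)$. Let $\M_Q$ be the game obtained from $\M$ by replacing $\mu_0$ and $P^b_t$ with
\[
(1-\sigma)\mu_0+\sigma u,\qquad(1-\sigma)P^b_t+\sigma Q_t .
\]
The \emph{$\sigma$-smoothed game} is $\M_Q^\tau$, where $\tau$ is uniform on $(0,\sigma)$ and independent of $Q$.
\end{Definition}

The smoothed game is a $(2\sigma,0)$-perturbation of $\M$. The noise $Q$ depends on neither $b$ nor $L$.

\begin{Proposition}\label{prop:generic}
Let $\M$ satisfy Assumption \ref{ass:dim}, and let $p\in(0,1)$. With probability at least $1-p$, the game $\M_Q$ is $(\frac{\sigma}{2S},\kappa)$-steerable with
\begin{equation}\label{eq:kappa}
\kappa=\Big(\frac{\sigma}{48AS}\Big)^{S(m-1)/q}\Big(\frac{p}{TN}\Big)^{1/q}.
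\end{equation}
\end{Proposition}

\begin{Theorem}[Main theorem]\label{thm:main}
Let $\M$ satisfy Assumptions \ref{ass:lip} and \ref{ass:dim}. Let $p\in(0,1/2)$ and $\epsilon_0\ge0$, and let $\kappa$ be given by \eqref{eq:kappa}. Write $J$ and $V$ for the objective and the value of the $\sigma$-smoothed game. Draw $\epsilon$ uniformly from $(\epsilon_0,\epsilon_0+\sigma)$, independently of $(Q,\tau)$.

With probability at least $1-2p$, the following holds simultaneously for all $(\delta_p,\delta_r)\ne(0,0)$, all $(\delta_p,\delta_r)$-perturbations $\hat\M$ of the smoothed game, and all relaxed actions $\hat b$:
\begin{equation}\label{eq:main}
\max\big\{|\hat V_\epsilon-V_\epsilon|,\ V_\epsilon-J_\epsilon(\hat b)\big\}\le
\frac{160\,\bar S(1+C)}{p\,\sigma}\left(\frac{24AS^2(1+C)}{\sigma\kappa}\,H^3\delta_p+H^2\delta_r\right).
\end{equation}
For each fixed $b$, the same statement holds with $|\hat J_\epsilon(b)-J_\epsilon(b)|$ on the left-hand side.
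\end{Theorem}

As usual in smoothed analysis, the smoothed game plays the role of the true model. The theorem does not assert that its value is close to that of $\M$.

\begin{Corollary}\label{cor:classes}
Under Assumption \ref{ass:lip}, Theorem \ref{thm:main} applies in each of the following cases.
\begin{itemize}
\item[(a)] The kernels $P^b_t$ depend on $L$ only through $L^\circ$, there are $A\ge4$ actions forming one group, and for each $t$ at most $B$ distinct kernels $P^b_t$ occur as $b$ ranges over $\B$. Then
\[
\kappa^{-1}\le(48AS/\sigma)^3(1+CS^2)(BT/p)^{1/(S+3)}.
\]
\item[(b)] The game is obtained from an arbitrary Lipschitz game, with arbitrary $\B$, by replacing each follower action with a group of three identical copies. Then
\[
\kappa^{-1}\le(48AS/\sigma)^2(T/p)^{1/(S+2)}.
\]
\end{itemize}
In both cases the right-hand side of \eqref{eq:main} is at most $c\,(T^{13/4}\delta_p+T^2\delta_r)$, where $c$ is polynomial in $\bar S$, $A$, $C$, $1/\sigma$, $1/p$ and, in case (a), $B$.
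\end{Corollary}

Case (a) covers finite sets $\B$, and also arbitrary sets $\B$ when the leader influences the followers only through their rewards. In case (b), the coefficients are evaluated at the distribution obtained by merging the copies. Copying leaves every $J_\epsilon(b)$ unchanged and multiplies $A$ and $C$ by three. The noise then acts on the copies independently.

\subsection{Instability that survives smoothing}
Theorem \ref{thm:main} does not come from a damping of the dynamics. If the followers have no slack or no choice, the exponential sensitivity can remain.

\begin{Proposition}\label{prop:zero}
For every $T\ge1$ there is a game as in Corollary \ref{cor:classes}(a), with $S=2$, $A=4$, $B=1$ and $C=40$, that has the following property for every $\sigma\in(0,1/2]$. Its $\sigma$-smoothed game has a $(2^{-T},0)$-perturbation $\hat\M$ such that, at $\epsilon=0$, every measurable rule that chooses an action from $\hat\M$ has regret at least $\sigma/140$ with probability at least $1/2$. For a version of this game with $A=1$, the same conclusion holds at every $\epsilon\ge0$.
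\end{Proposition}

The relaxation of the consistency constraints in \eqref{eq:problem} cannot be replaced by a larger tolerance.

\begin{Example}[Pushing a population to its tipping point]\label{ex:tol}
Let $\S=\{0,1\}$ and $\B=[0,1]$, and write $x_t=L_t^\circ(1)$. The followers have three identical actions and zero rewards, so every consistent flow is an equilibrium. Put $f(x)=\min\{1,\max\{0,4x-3/2\}\}$. A follower moves to state $1$ with probability $b$ at time $0$, and with probability $f(x_t)$ at times $t\ge1$. The leader receives $b/2$ at time $0$, receives $1-f(x_T)$ at time $T$, and receives nothing else. This game falls under Corollary \ref{cor:classes}(b).

Take $\sigma\le1/4$ and any realization of $(Q,\tau)$. For $t\ge1$, the largest value of $x_{t+1}$ attainable from $x_t=x$ is $F_t(x)=(1-\sigma)f(x)+\sigma\lambda_t(x)$, where $\lambda_t$ is affine with values in $[1/4,3/4]$. Thus $F_t\le1/4$ on $[0,3/8]$ and $F_t\ge3/4$ on $[5/8,1]$, and $F_t$ has slope at least $2$ in between.

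Let $\phi_t(x)$ be the largest value of $f(x_T)$ attainable from $x_t=x$. By backward induction from $\phi_T=f$, we have $\phi_t=\phi_{t+1}\circ F_t$. This function is continuous and nondecreasing, and it rises from $0$ to $1$ on a subinterval of $[3/8,5/8]$ of length at most $2^{t-T}/4$. For some constant $\lambda_0\in[1/4,3/4]$ and all $\epsilon\ge0$,
\[
J_\epsilon(b)=b/2+1-\phi_1\big((1-\sigma)b+\sigma\lambda_0\big).
\]

Suppose $2^{-T}\le\sigma/4$, and let $\hat\M$ lower the probability of state $1$ in the first transition by $2^{-T}$. This lowers the argument of $\phi_1$ by $2^{-T}$. For any $\epsilon'\ge0$, a maximizer $b$ of $\hat J_{\epsilon+\epsilon'}$ brings the lowered argument at least to the point where $\phi_1$ starts to rise. The true argument then lies where $\phi_1=1$. Hence $J_\epsilon(b)\le1/2$, whereas $J_\epsilon(0)=1$. Every choice of $\epsilon'$ therefore gives regret at least $1/2$.
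\end{Example}

\section{Proofs of the Main Results}\label{sec:proofs}
We omit $b$ from the notation when it is fixed. We will use the following standard form of the one-dimensional maximal inequality.

\begin{Lemma}\label{lem:max}
Let $g$ be nonincreasing on an open interval $I$, with $\sup g-\inf g\le\omega$, and let $K>0$. Consider the points $x\in I$ for which some $z>0$ satisfies $x\pm z\in I$ and $g(x-z)-g(x+z)>Kz$. They form a Borel set of measure at most $4\omega/K$.
\end{Lemma}

\paragraph{Proof of Lemma \ref{lem:max}.}
By monotonicity, $z$ can be increased slightly to a rational number, so the set is Borel. Cover a compact subset of it by finitely many of the intervals $(x-z,x+z)$. A minimal subcover splits into two families of pairwise disjoint intervals. In each family the decrements of $g$ sum to at most $\omega$, so the lengths sum to at most $2\omega/K$. Inner regularity gives the claim. \qed

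\paragraph{Proof of Lemma \ref{lem:sim}.}
Put $y_t=\|L_t-L_t'\|$. Freeze the flow at $\bm L$ in $\M$ and at $\bm L'$ in $\hat\M$. By \eqref{eq:norms}, the rewards at time $t$ differ by at most $\delta_r+Cy_t$. In the norm $\|\cdot\|$, the kernels at time $t$ differ by at most $\frac{\bar S}2(\delta_p+Cy_t)$, and the initial laws by at most $\frac{\bar S}2\delta_p$.

Fix a follower's policy, and replace these ingredients one at a time. The reward collected after time $t$ lies in $[0,T-t]$. Hence the expected total reward changes by at most
\[
\frac{\bar S}2H\delta_p+\sum_{t=0}^T\Big[\delta_r+Cy_t+\frac{\bar S}2(T-t)(\delta_p+Cy_t)\Big].
\]
Taking suprema over policies gives this bound for $U$. The same argument for the leader's chain gives it for $R$. The second term in the definition of $E$ changes by at most $\sum_t(\delta_r+Cy_t+y_t)$. The lemma follows, since
\[
H+\sum_{t=0}^T(T-t)\le H^2,\qquad 1+2C+\tfrac{\bar S}2C(T-t)\le c_0(H-t).
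\]
Assumption \ref{ass:lip} was used only for the terms $Cy_t$. \qed

\paragraph{Proof of Proposition \ref{prop:relax}.}
We have $\|\Phi_t(L)-\hat\Phi_t(L)\|_\infty\le\delta_p$ for all $L$. Together with Lemma \ref{lem:sim} for $\bm L=\bm L'$, this gives
\[
\F_{\epsilon,0}(b)\subset\hat\F_{\epsilon+\eta,\delta_p}(b)\subset\F_{\epsilon+2\eta,2\delta_p}(b).
\]
Since $|R-\hat R|\le\eta$, it follows that
\[
J_\epsilon(b)\ge\hat J_{\epsilon+\eta,\delta_p}(b)-\eta\ge J_{\epsilon+2\eta,2\delta_p}(b)-2\eta
\]
for every $b$. The definition of $\hat b$ now yields \eqref{eq:relax}.

If the coefficients are continuous, then $\Phi_t$, $E$ and $R$ are continuous in the flow. Fix $b$ and $c<J_\epsilon(b)$. As $\rho\downarrow0$, the compact sets $\F_{\epsilon+\rho,\rho}(b)\cap\{R\le c\}$ decrease to the empty set, so they are empty for small $\rho$. Hence $\liminf_{\rho\downarrow0}V_{\epsilon+\rho,\rho}\ge c$. Since $b$ and $c$ are arbitrary and $V_{\epsilon+\rho,\rho}\le V_\epsilon$, the limit is $V_\epsilon$. \qed

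\paragraph{Proof of Proposition \ref{prop:lower}.}
Take the states $\pm1,\dots,\pm n$. If $S$ is odd, add one state that is never visited. The followers have one action and zero rewards, and the leader has one state. Put $x(L)=(L(1)-L(-1))/2$ and $\theta=1/H$, and let $\chi$ be the projection of $\R$ onto $[-\frac\theta{4n},\frac\theta{4n}]$. Define
\[
P_t(j|i,L)=(1-\theta)\mathbf 1_{\{j=\sgn i\}}+\frac\theta{2n}+\sgn(j)\,\chi(Cx(L)).
\]
The leader receives $\frac12+b\,\chi(Cx(L_T))$ at time $T$ and nothing earlier. These coefficients satisfy Assumption \ref{ass:lip}. The initial law is $\mu_0(j)=\frac1{2n}+\xi\sgn(j)$, where $\xi=\pm\delta$ in the two games and $\xi=0$ in $\hat\M$. Each game has exactly one consistent flow, and that flow is a Nash equilibrium.

Let $\xi=\delta$, and put $x_t=x(L_t)$ and $y_t=\frac12\sum_j\sgn(j)L_t(j)$. Then $x_0=\delta$ and $y_0=n\delta$. As long as the projection is inactive,
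\[
x_{t+1}=(1-\theta)y_t+Cx_t,\qquad y_{t+1}=(1-\theta)y_t+nCx_t .
\]
Hence $0\le x_t\le y_t\le nx_t$. By \eqref{eq:char}, the quantity $w_t=y_t+(\Lambda-1)x_t$ satisfies
\[
(1-\theta)\Lambda w_t\le w_{t+1}\le\Lambda w_t,\qquad \Lambda x_t\le w_t\le(n+\Lambda-1)x_t,\qquad w_0=(n+\Lambda-1)\delta .
\]
Since $n+\Lambda-1\le n\Lambda$, we obtain $(1-\theta)^t\Lambda^t\delta\le x_t\le n\Lambda^t\delta$. The bound on $\delta$ gives $Cn\Lambda^T\delta\le\theta/(4n)$, so by induction the projection is inactive up to time $T$. Therefore $x_T\ge\Lambda^T\delta/e$.

By symmetry, $x_T$ changes sign when $\xi=-\delta$, and it vanishes when $\xi=0$. In all three games the leader's objective is $\frac12+bCx_T$ at every nonnegative tolerance. Both claims follow. \qed

\paragraph{Proof of Theorem \ref{thm:worst}.}
We first estimate the distance between two flows with a common policy, and then deduce the three statements.

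\noindent\textbf{Step 1.}
Let $\bm L'$ be $\rho$-consistent for $\M$, and write $L'_t(s,a)=(L_t')^\circ(s)\pi_t(a|s)$. Let $\bm L$ be the consistent flow generated by the policy $\pi$ in $\M$. Put
\[
d_t=(L_t')^\circ-L_t^\circ,\qquad x_t=\|d_t\|_\infty,\qquad y_t=\|d_t\|.
\]
Then $\|L_t'-L_t\|_\infty\le x_t$ and $\|L'_t-L_t\|=y_t$. Moreover,
\[
d_{t+1}=\sum_{s,a}d_t(s)\pi_t(a|s)P_t(\cdot|s,a,L_t)+\zeta_t,\qquad\|\zeta_t\|_\infty\le Cx_t+\rho .
\]
Both terms have coordinates summing to zero, and the first has $\|\cdot\|$-norm at most $y_t$. By \eqref{eq:norms},
\[
x_{t+1}\le y_t+Cx_t+\rho,\qquad y_{t+1}\le y_t+n(Cx_t+\rho).
\]
Let $w_t=y_t+(\Lambda-1)x_t$. Then $w_0\le(n+\Lambda-1)\rho$, and \eqref{eq:char} gives $w_{t+1}\le\Lambda w_t+(n+\Lambda-1)\rho$. Since $y_t\le w_t$,
\begin{equation}\label{eq:flowbound}
c_0\sum_{t=0}^T(H-t)\|L_t'-L_t\|\le\Gamma_T\rho .
\end{equation}

\noindent\textbf{Step 2.}
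A policy generates one consistent flow in $\M$ and one in $\hat\M$, and the second is $\delta_p$-consistent for $\M$. By \eqref{eq:flowbound} and Lemma \ref{lem:sim}, the values of $E$ and $\hat E$ at these flows differ by at most $\Delta$, and so do those of $R$ and $\hat R$. Every consistent flow comes from a policy, so \eqref{eq:sand} follows.

Next apply Step 1 with $\rho=2\delta_p$, and Lemma \ref{lem:sim} with both games equal to $\M$. This gives
\[
J_{\epsilon+2\Delta}(b)\le J_{\epsilon+2\eta,2\delta_p}(b)+2\Gamma_T\delta_p .
\]
By \eqref{eq:relax}, $J_\epsilon(\hat b)\ge V_{\epsilon+2\Delta}-3\Delta$.

Finally, apply Lemma \ref{lem:max} to $g(\epsilon)=V_\epsilon$ on $\R$, with $K=4H/\beta$. Outside a set of measure at most $\beta$, we have $V_{\epsilon-z}-V_{\epsilon+z}\le4Hz/\beta$ for all $z>0$. The choice $z=2\Delta$ bounds the regret. By \eqref{eq:sand}, $V_{\epsilon+\Delta}-\Delta\le\hat V_\epsilon\le V_{\epsilon-\Delta}+\Delta$, so the choice $z=\Delta$ bounds $|\hat V_\epsilon-V_\epsilon|$. \qed

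\paragraph{Proof of Lemma \ref{lem:shadow}.}
Define the targets $\nu_0=\mu_0$ and $\nu_{t+1}=\Phi^{\tau+h}_t(L_t)$. All their entries are at least $\alpha$, and $\|L_t^\circ-\nu_t\|_\infty\le\rho$. We construct $\tilde{\bm L}$ forward in time so that its state marginals $\tilde\mu_t$ satisfy
\begin{equation}\label{eq:inv}
\|\tilde\mu_t-\nu_t\|_\infty\le\rho .
\end{equation}
This holds for the initial law $\tilde\mu_0$ of $\tilde\M$. Assume it at time $t$. Then all entries of $\tilde\mu_t$ are at least $\alpha-\rho\ge\alpha/2$.

\noindent\textbf{Step 1: the error to be corrected.}
Write $L_t(s,a)=L_t^\circ(s)\pi_t(a|s)$, and put $L'(s,a)=\tilde\mu_t(s)\pi_t(a|s)$. Then
\[
\|L'-L_t\|_\infty\le2\rho,\qquad\|L'-L_t\|\le S\rho\le h .
\]
If $t=T$, set $\tilde L_T=L'$ and stop. Otherwise, let $w=\nu_{t+1}-\Phi_t^{\tau+h}(L')$. Changing first the weights and then the argument of the kernel gives
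\begin{equation}\label{eq:w}
\|w\|\le\|L'-L_t\|+\tfrac S2C\|L'-L_t\|_\infty\le S(1+C)\rho\le\frac h3\cdot\frac{\alpha\kappa}{2A}.
\end{equation}

\noindent\textbf{Step 2: the available corrections.}
Let $\mathcal Z$ be the set of distributions $Z$ with $Z(s,G)=L'(s,G)$ for all $s$ and $G$. It is convex and compact, and its elements have state marginal $\tilde\mu_t$. Since the game is grouped, the kernel is the same at every point of $\mathcal Z$. Hence, for $Z\in\mathcal Z$ and any tremble $\theta\ge0$,
\begin{equation}\label{eq:affine}
\Phi_t^\theta(Z)=\bar\nu+e^{-\theta}\Psi(Z),\qquad\Psi(Z)=\sum_{s,a}Z(s,a)\,(P_t-\bar P_t)(\cdot|s,a,L').
\end{equation}
Here $\Psi$ is linear, and $\bar\nu=\sum_{s,a}Z(s,a)\bar P_t(\cdot|s,a,L')$ does not depend on $Z\in\mathcal Z$.

We claim that $\Psi(\mathcal Z)$ contains every vector $x$ with coordinates summing to zero and $\|x\|\le\alpha\kappa/(2A)$. Given $v\in\R^\S$, let $Z$ put each mass $L'(s,G)$ on an action of $G$ that maximizes $\langle v,P_t(\cdot|s,a,L')\rangle$. Every pair $(s,G)$ then contributes a nonnegative amount to $\langle v,\Psi(Z)\rangle$. The maximum of at most $A$ numbers exceeds their mean by at least $1/A$ times their range. Keeping only the state $s$ supplied by \eqref{eq:steer}, and summing over its groups, we get
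\[
\langle v,\Psi(Z)\rangle\ge\tilde\mu_t(s)\frac\kappa A\osc(v)\ge\frac{\alpha\kappa}{2A}\osc(v)\ge\langle v,x\rangle .
\]
Thus no hyperplane strictly separates $x$ from the compact convex set $\Psi(\mathcal Z)$. This proves the claim.

\noindent\textbf{Step 3: the correction.}
Since $\tau+h\le1$, we have $e^{-\tau}-e^{-\tau-h}\ge h/3$. By \eqref{eq:w} and Step 2, some $Z\in\mathcal Z$ satisfies $(e^{-\tau}-e^{-\tau-h})\Psi(Z)=w$. Set
\[
\tilde L_t=e^{-h}L'+(1-e^{-h})Z\in\mathcal Z .
\]
Then $\|\tilde L_t-L_t\|\le(1-e^{-h})+\|L'-L_t\|\le2h$. By \eqref{eq:affine},
\[
\Phi_t^\tau(\tilde L_t)=\bar\nu+e^{-\tau-h}\Psi(L')+(e^{-\tau}-e^{-\tau-h})\Psi(Z)=\Phi_t^{\tau+h}(L')+w=\nu_{t+1}.
\]
The next marginal $\tilde\mu_{t+1}=\tilde\Phi_t(\tilde L_t)$ differs entrywise from $\Phi^\tau_t(\tilde L_t)$ by at most $\rho$. So \eqref{eq:inv} holds at time $t+1$. \qed

\paragraph{Proof of Theorem \ref{thm:steer}.}
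By \eqref{eq:h}, Lemma \ref{lem:shadow} applies with $\rho=2\delta_p$, and $\eta\le\bar SH^2h$. The game $\hat\M$ is a $(\delta_p+h,\delta_r)$-perturbation of both $\M^{\tau+h}$ and $\M^{\tau-h}$. Consider two flows whose distance is at most $2h$ at each time, one evaluated in $\hat\M$ and the other in $\M^{\tau\pm h}$. By Lemma \ref{lem:sim}, their values of $E$ and of $R$ differ by at most
\[
\eta':=\eta+\bar SH^2h+2c_0H^2h .
\]
Since $\bar S\ge2$,
\[
\eta+\eta'\le(3\bar S+2+2C\bar S)H^2h\le\gamma h .
\]

For the last inequality in \eqref{eq:poly}, take $\bm L\in\F^{\tau+h}_{\epsilon-\gamma h,0}(b)$. Lemma \ref{lem:shadow} with $\tilde\M=\hat\M$ gives a consistent flow $\tilde{\bm L}$ of $\hat\M$ within $2h$ of $\bm L$. Then $\hat E(b,\tilde{\bm L})\le\epsilon$ and $\hat R(b,\tilde{\bm L})\le R(b,\bm L)+\gamma h$. Now take the infimum over $\bm L$.

For the first inequality, take $\bm L\in\hat\F_{\epsilon+\eta,\delta_p}(b)$. This flow is $2\delta_p$-consistent for $\M^\tau$. Apply Lemma \ref{lem:shadow} with $\tau-h$ in place of $\tau$ and with $\tilde\M=\M^{\tau-h}$. It gives a consistent flow $\tilde{\bm L}$ of $\M^{\tau-h}$ such that
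\[
E^{\tau-h}(b,\tilde{\bm L})\le\epsilon+\eta+\eta'\le\epsilon+\gamma h,\qquad R(b,\tilde{\bm L})\le\hat R(b,\bm L)+\gamma h .
\]
Again take the infimum over $\bm L$. In both cases the inequality is trivial if there is no flow $\bm L$ to choose. The middle inequality follows from the inclusion of the feasible sets. \qed

\paragraph{Proof of Proposition \ref{prop:generic}.}
The game $\M_Q$ is grouped, and the entries of its followers' initial law and kernels are at least $\sigma/(2S)$. It remains to bound the probability that the second condition of Definition \ref{def:steer} fails. Write $W^b_t=(1-\sigma)P^b_t+\sigma Q_t$.

\noindent\textbf{Step 1: reduction to finitely many events.}
For each $t$, fix one representative of each class in Assumption \ref{ass:dim} with $\theta=\kappa$. Suppose that the condition fails at $(t,b,L,v)$. Then $v$ is not constant, and we may normalize it so that $v_i=\max v=1$ and $v_j=\min v=0$. Round the other coordinates down to multiples of $\kappa$. The resulting vector $v'$ satisfies $\osc(v-v')\le\kappa$, and it belongs to a fixed set of at most
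\[
S^2(2/\kappa)^{S-2}\le4^S\kappa^{2-S}
\]
vectors. Let $(b',L')$ be the representative of the class of $(b,L)$. By \eqref{eq:norms}, replacing $v$ by $v'$ changes the left-hand side of \eqref{eq:steer} by at most $\kappa$. So does replacing $(b,L)$ by $(b',L')$. Therefore every state $s$ has a group on which the numbers
\[
X_{s,a}=\langle v',W^{b'}_t(\cdot|s,a,L')\rangle
\]
have range at most $3\kappa$.

\noindent\textbf{Step 2: the probability of each event.}
Fix $t$, $v'$ and $(b',L')$. The variables $X_{s,a}$ are independent, and each is a constant plus $\frac\sigma2\langle v',D\rangle$ with $D$ uniform on the simplex. Given the coordinates of $D$ other than $i$ and $j$, the coordinate $D_i$ is uniform on $[0,Y]$, where $Y=D_i+D_j$. The variable $Y$ has the law $\mathrm{Beta}(2,S-2)$ if $S>2$, and it equals $1$ if $S=2$. Hence $\langle v',D\rangle$ has density at most $\mathbb E[1/Y]=S-1$, and $X_{s,a}$ has density at most $2S/\sigma$.

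Condition on one variable of a given group. Each of $m-1$ others falls within $3\kappa$ of it with probability at most $12S\kappa/\sigma$. There are at most $A$ groups, and different states are independent. Summing over $t$, the representatives and $v'$, we bound the probability of failure by
\[
T\cdot N\kappa^{-k}\cdot4^S\kappa^{2-S}\cdot\Big[A\Big(\frac{12S\kappa}\sigma\Big)^{m-1}\Big]^S
\le TN\Big(\frac{48AS}\sigma\Big)^{S(m-1)}\kappa^q .
\]
By \eqref{eq:kappa}, the right-hand side equals $p$. \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
Fix a realization of $Q$ for which $\M_Q$ is $(\frac\sigma{2S},\kappa)$-steerable. This game satisfies Assumption \ref{ass:lip}. We write $J^\tau$ and $V^\tau$ for the quantities of $\M_Q^\tau$. By Proposition \ref{prop:generic}, it suffices to prove \eqref{eq:main} outside a subset of relative area at most $p$ of the square
\[
\Omega=\{(\tau,\epsilon):0<\tau<\sigma,\ \epsilon_0<\epsilon<\epsilon_0+\sigma\}.
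\]

\noindent\textbf{Step 1: the exceptional set.}
Slice $\Omega$ by the lines $\tau+\epsilon/\gamma=c$. The parameter $c$ ranges over an interval of length at most $2\sigma$, and the change of variables $(\tau,\epsilon)\mapsto(c,\epsilon)$ preserves area. Let $I_c$ be the open interval of values of $\epsilon$ on the slice $c$, and define
\[
g_c(\epsilon)=V_\epsilon^{\,c-\epsilon/\gamma}-\epsilon,\qquad\epsilon\in I_c .
\]
Theorem \ref{thm:steer} with $\hat\M=\M_Q^\tau$ and $\delta_p=\delta_r=0$ gives $V^{\tau-h}_{\epsilon+\gamma h}-\gamma h\le V^\tau_\epsilon$ whenever $0<h\le\tau\le1/2$. Hence $g_c$ is nonincreasing. Its oscillation is at most $H+\sigma\le2H$.

Put $K=20H/(p\sigma)$. From each $I_c$, remove the set described in Lemma \ref{lem:max}, and also the points within $H/K$ of an endpoint. The removed length is at most $8H/K+2H/K$. The removed area is therefore at most
\[
2\sigma\cdot\frac{10H}K=p\sigma^2 .
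\]
This set does not depend on $\delta_p$, $\delta_r$ or $\hat\M$.

The removed set is also jointly measurable in $(Q,\tau,\epsilon)$. Indeed, each $J^\tau_\epsilon(b)$ is lower semicontinuous in these variables, because the space of flows is compact and the objective and constraints are continuous. Hence $V^\tau_\epsilon$ is lower semicontinuous as well, and rational $z$ suffice in Lemma \ref{lem:max}.

\noindent\textbf{Step 2: the bound.}
Let $(\tau,\epsilon)$ be a remaining point, on the slice $c$. Given $\hat\M$, define $h$ by equality in \eqref{eq:h} with $\alpha=\sigma/(2S)$, and put $z=\gamma h$. The right-hand side of \eqref{eq:main} is exactly $2Kz$.

If $z\ge H/K$, then \eqref{eq:main} is trivial, because its left-hand side is at most $H$. Otherwise $\epsilon\pm z\in I_c$, so $\tau\pm h\in(0,\sigma)$ and Theorem \ref{thm:steer} applies. Take suprema over $b$ in \eqref{eq:poly}, both for $\hat\M$ and for $\M_Q^\tau$ itself. The three numbers $\hat V_{\epsilon+\eta,\delta_p}$, $\hat V_\epsilon$ and $V^\tau_\epsilon$ then lie in the interval
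\[
\big[V^{\tau-h}_{\epsilon+z}-z,\ V^{\tau+h}_{\epsilon-z}+z\big].
\]
Its length is $g_c(\epsilon-z)-g_c(\epsilon+z)\le Kz$. Thus $|\hat V_\epsilon-V^\tau_\epsilon|\le Kz$. By \eqref{eq:relax} and $2\eta\le z\le Kz$,
\[
J^\tau_\epsilon(\hat b)\ge\hat V_{\epsilon+\eta,\delta_p}-2\eta\ge V^\tau_\epsilon-2Kz .
\]
This proves \eqref{eq:main}. For a fixed $b$, repeat the argument with $J(b)$ in place of $V$ in the definition of $g_c$. \qed

\paragraph{Proof of Corollary \ref{cor:classes}.}
In case (a), the kernels are $C$-Lipschitz functions of $L^\circ$. To see this, evaluate them at distributions concentrated on one fixed action. Split the range $[0,1]^{S-1}$ of the first $S-1$ coordinates of $L^\circ$ into $\lceil CS^2/\theta\rceil^{S-1}$ equal cubes. On one cube, $L^\circ$ varies by at most $\theta/(CS)$ in $\|\cdot\|_\infty$. Each row of a kernel therefore varies by at most $\theta/2$ in $\|\cdot\|$. So Assumption \ref{ass:dim} holds with
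\[
m=4,\qquad k=S-1,\qquad N=B(1+CS^2)^{S-1},\qquad q=S+3 .
\]
In case (b), the game is grouped and all differences within a group vanish. So the assumption holds with $m=3$, $k=0$, $N=1$ and $q=S+2$.

The bounds on $\kappa^{-1}$ follow from \eqref{eq:kappa}. In both cases $1/q\le1/4$, which gives the exponent $13/4$. \qed

\paragraph{Proof of Proposition \ref{prop:zero}.}
Let $\S=\{0,1\}$, $\A=\{1,\dots,A\}$ and $\B=[0,1]$, where $A=4$ or $A=1$. Let $\mu_0$ be uniform, and write $x_t=L_t^\circ(1)$. From any state and under any action, a follower moves to state $1$ with probability $f(x_t)$, where $f(x)=\operatorname{dist}(10x,2\mathbb Z)$. His reward is $\mathbf 1_{\{a=1\}}$. The leader receives $1-|b-x_T|$ at time $T$ and nothing earlier. All coefficients are $40$-Lipschitz.

If $\epsilon=0$ or $A=1$, the smoothed game has exactly one equilibrium flow, in which everyone plays action $1$. The regret of $b$ is then $|b-x_T|$. The flow obeys
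\[
x_{t+1}=F_t(x_t),\qquad F_t=(1-\sigma)f+\sigma\lambda_t,
\]
where $\lambda_t:[0,1]\to[0,1]$ is affine and is determined by $Q_t$ and $\tau$. Thus $F_t$ is affine on each of ten intervals of length $1/10$, with slope at least $4$ in absolute value.

The variable $\xi=Q_0(1|1,1)$ is uniform on $[1/4,3/4]$. Split this interval into $2^T$ equal cells. Obtain $\hat\M$ by replacing $\xi$ with the midpoint of its cell, and adjusting $Q_0(0|1,1)$ accordingly. This is a $(2^{-T},0)$-perturbation of the smoothed game.

Condition on the cell, on $\tau$ and on all other rows of $Q$. This fixes $\hat\M$, the chosen action $b$ and the maps $F_1,\dots,F_{T-1}$. The mass $x_1$ is an affine function of $\xi$ with slope at least $\sigma/8$. It is therefore uniform on an interval of length at least $\sigma2^{-T}/16$. Let $\varphi_t$ be the conditional density of $x_t$, and let $\var$ denote total variation on $\R$. Then $\var\varphi_1\le32\cdot2^T/\sigma$.

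We now use the estimate of Lasota and Yorke \cite{LY}. For each of the ten intervals $I$,
\[
\var(\varphi_t\mathbf 1_I)\le2\var_I\varphi_t+2\inf_I\varphi_t\le2\var_I\varphi_t+20\int_I\varphi_t .
\]
Pushing $\varphi_t\mathbf 1_I$ forward by $F_t$ divides its variation by at least $4$. Summing over $I$ gives $\var\varphi_{t+1}\le\frac12\var\varphi_t+5$. Hence
\[
\var\varphi_T\le64/\sigma+10\le70/\sigma,
\]
and $\varphi_T\le35/\sigma$. The conditional probability that $|b-x_T|\le\sigma/140$ is therefore at most $1/2$. \qed

\section{Discussions}\label{sec:disc}
Guo, Hu and Zhang \cite[Section 6]{GHZ} ask for a sensitivity analysis of the principal-agent version of the game, in which the leader selects the equilibrium. They point out that her value may fail to be right continuous when she has infinitely many actions. Theorem \ref{thm:worst} gives an answer for almost every tolerance, under Assumption \ref{ass:lip} and for arbitrary $\B$. Such a leader should \emph{reduce} the tolerance.

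Let $J^{\rm opt}_\epsilon(b)$ be the supremum of $R$ over $\F_{\epsilon,0}(b)$, taken to be $0$ if this set is empty. Let $V^{\rm opt}_\epsilon=\sup_bJ^{\rm opt}_\epsilon(b)$. Applying \eqref{eq:sand} with the leader's rewards replaced by $1-r^\ell_t$ and $1-\hat r^\ell_t$ gives
\[
J^{\rm opt}_\epsilon(b)\ge\hat J^{\rm opt}_{\epsilon-\Delta}(b)-\Delta\ge J^{\rm opt}_{\epsilon-2\Delta}(b)-2\Delta .
\]
An action that maximizes $\hat J^{\rm opt}_{\epsilon-\Delta}$ to within $\Delta$ therefore loses at most $V^{\rm opt}_\epsilon-V^{\rm opt}_{\epsilon-2\Delta}+3\Delta$. By Lemma \ref{lem:max} applied to $-V^{\rm opt}$, this is at most $(3+8H/\beta)\Delta$ outside a set of tolerances of measure at most $\beta$.

Several questions remain open. For transitions with arbitrary Lipschitz dependence on the action distribution, Theorem \ref{thm:main} applies only after the actions are copied, and we do not know whether this step can be avoided. We have not shown that the random tremble is necessary, or that the powers of $T$ in \eqref{eq:main} are optimal. Finally, our bounds concern the accuracy required of the model. Problem \eqref{eq:problem} is in general nonconvex, and we make no claim about the cost of solving it.

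\end{document}
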